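\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rd}{{\rm d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Lower Bounds on the Delay Cost of Fee Revenue\\ in a Blockchain Priority Queue with Bulk Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blockchain users pay priority fees to avoid delay, so such fees raise revenue only when users wait. This paper finds how little waiting suffices in the M/G\textsuperscript{$K$}/1 priority queue with equilibrium bidding. Block times are i.i.d.\ with finite variance, all users participate, and none observes the queue. First, for every shape of the block time distribution, blocks of size one issued at a suitable rate raise a given revenue at a strictly lower delay cost than any larger size, provided they can raise it at all. They always can when users' costs have a bounded density, and this yields the exact frontier between revenue and delay. Second, at load $\rho$, fees are at most a fraction $2\rho/(1+\rho)$ of users' total cost. Identical users and large blocks can approach this bound. Third, as the block size $K$ grows and the revenue target satisfies $1/K\ll R\ll K$, the least delay cost over all block time distributions is asymptotic to an explicit multiple of $\sqrt{KR}$. For a fixed target, the known lower bound of order $K/\log K$ for exponential block times therefore falls to $\sqrt K$, and no further.

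\vspace{3mm}
\noindent
{\sc Keywords:} Queueing; Blockchain; Transaction fees; M/G\textsuperscript{$K$}/1 queue; Delay cost; Protocol design
\end{abstract}

\section{Introduction}\label{sec:intro}

A public blockchain has to pay the miners who maintain it. As block subsidies decline, more of this payment must come from transaction fees. On networks such as Bitcoin, users choose their own fees and miners fill each block with the best offers. A user offers a fee because a lower offer might miss the next block. Revenue is thus tied to congestion, and congestion imposes a waiting cost on users from which nobody benefits.

This raises a design question: how much waiting is needed to collect a given revenue? The answer depends on the block size, the block rate and the distribution of the time between blocks. \cite{seo2026} brought the last of these into the analysis. They compute equilibrium bids in an M/G\textsuperscript{$K$}/1 priority queue and split each user's cost into a fee and a waiting cost. Their experiments show that changing the block time distribution can move fees by orders of magnitude. We ask how far this instrument can improve the balance between the two costs.

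We work in their model, in which block times are i.i.d.\ and users do not see the queue. We assume that block times have finite variance and that all users participate. Let $R$ be the fee revenue and $D$ the users' delay cost, both per unit time. We prove three lower bounds on $D$, each with a matching construction.

The first leaves the block size and rate free. For every shape of the block time distribution, $K=1$ is the unique best size for any revenue that it can raise. The resulting frontier is explicit and depends on the shape only through its coefficient of variation (Proposition~\ref{prop-frontier}). The second fixes the load $\bar\rho$. Then $D\geq (1-\bar\rho)R/(2\bar\rho)$, and for identical users and large blocks we find the whole upper boundary of the attainable pairs $(D,R)$ (Proposition~\ref{prop-load}). The third prescribes a large block size and leaves the rate and shape free. For $1/K\ll R\ll K$, the least delay cost is asymptotic to an explicit multiple of $\sqrt{KR}$. It is achieved by frequent blocks interrupted by rare long gaps (Proposition~\ref{prop-size}). The related literature falls into three groups.

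\noindent
{\bf Queueing bounds.} The bulk service queue goes back to \cite{bailey1954}. It has been applied to confirmation times by \cite{kasahara2019} and \cite{gundlach2024}, among others. \cite{marshall1968} and \cite{denteneer2005} bound mean queue lengths under bulk service by moment methods. Fee revenue depends on the derivative of the mean queue length in the load, which such bounds do not determine. We express revenue as the expected time that a random walk spends above zero. \cite{daley1980} bounds such times by combining the Wiener--Hopf factorization with the inequality of \cite{lorden1970}, and Lemma~\ref{lem-two} follows his argument. Their comparison with single large steps is due to \cite{erdos1949}, and \cite{pruss1997} gives two-sided estimates up to constant factors.

\noindent
{\bf Transaction fees.} \cite{easley2019} and \cite{aronoff2026} relate Bitcoin fees to congestion empirically. \cite{lehar2025} argue that miners raise fees by withholding capacity. \cite{kattis2020} adjust the block size to stabilize fees, and \cite{fabi2024} studies the choice of capacity under propagation delay. \cite{kamada2025}, \cite{kim2026} and \cite{kilic2026} study miners who suspend work when rewards are low, which makes block times non-exponential. Our bounds hold for every block distribution with finite variance, as long as block times are i.i.d.\ and independent of arrivals.

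\noindent
{\bf Games of priority.} Bidding for priority in an unobservable queue was analyzed by \cite{lui1985}, \cite{glazer1986} and \cite{hassin1995}. \cite{afeche2013} shows that a provider may gain revenue by deliberately delaying some customers. In our constructions no transaction is singled out, and every block takes the highest available bids.

The closest earlier work on our question is \cite{huberman2021}, who introduced the comparison between revenue and delay cost. They take exponential block times and a large-block approximation, and show that the delay cost of a fixed revenue grows at least like $K/\log K$. They conclude that small blocks are preferable. Proposition~\ref{prop-frontier} turns this conclusion into an exact optimality statement, valid against every finite $K$ and for every shape. Proposition~\ref{prop-size} shows that their growth rate does not extend to general block distributions, and finds the rate that does. The main new tool is an inequality between the mean queue length and its derivative (Proposition~\ref{prop-key}).

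Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} proves the steady-state inequalities. Section~\ref{sec:bidding} derives the three lower bounds and the designs that match them. Section~\ref{sec:numerical} evaluates the bounds numerically, and Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

Transactions arrive as a Poisson process with fixed rate $\lambda$. The times between blocks are independent of arrivals and are i.i.d.\ copies of $B>0$, with mean $\mu$ and variance $\sigma^2<\infty$. Each block removes the $K$ pending transactions with the highest bids, or all of them if there are fewer. We write
\[
\bar\rho=\frac{\lambda\mu}{K},\qquad \nu=1+\frac{\sigma^2}{\mu^2}.
\]
A \emph{design} consists of a block size $K$, a load $\bar\rho\in(0,1)$, and a \emph{shape}, which is the law of $B/\mu$. Choosing the load amounts to choosing the block rate. Constant block times have $\nu=1$ and exponential ones have $\nu=2$.

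Each user has a cost $c>0$ per unit of waiting time, drawn independently from a distribution $F$ with tail $\bar F=1-F$ and finite mean $\bar c$. Every user joins and, without seeing the queue, minimizes the bid plus the expected waiting cost. Fix the size and shape, and let $Q(\rho)$ be the time-average queue length at load $\rho$. For continuous $F$, we use the equilibrium of \cite{huberman2021} and \citet[Section~4]{seo2026}. A user with cost $c$ waits $W(\bar\rho\bar F(c))$ on average and bids $b(c)$, where
\[
W(\rho)=\frac{\mu}{K}Q'(\rho),\qquad
b(c)=\int_0^c W(\bar\rho\bar F(s))\,\rd s-c\,W(\bar\rho\bar F(c)).
\]

The delay cost per unit time is $D=\lambda\int cW(\bar\rho\bar F(c))\,\rd F(c)$, and the revenue is $R=\lambda\int b\,\rd F$. The rank $u=\bar F(c)$ of a user is uniform on $[0,1]$, and $\lambda W=\bar\rho Q'$. Tonelli's theorem gives
\[
D=\int_0^\infty\!\!\int_0^{\bar F(s)}\bar\rho\, Q'(\bar\rho u)\,\rd u\,\rd s,\qquad
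R+D=\int_0^\infty \bar\rho\bar F(s)\,Q'(\bar\rho\bar F(s))\,\rd s .
\]
With $r(\rho)=\rho Q'(\rho)-Q(\rho)$ and $Q(0)=r(0)=0$, these become
\begin{equation}\label{eq-DR}
D=\int_0^\infty Q(\bar\rho\bar F(c))\,\rd c,\qquad
R=\int_0^\infty r(\bar\rho\bar F(c))\,\rd c .
\end{equation}
We use \eqref{eq-DR} as the definition when $F$ has atoms. Section~\ref{sec:analysis} shows that $Q$ and $r$ are continuous and $O(\rho)$ near zero, so these values are the limits along continuous $F_n$ with $\int|F_n-F|\to0$. In particular, for \emph{identical users}, meaning that $F$ is concentrated at $\bar c$, we have $D=\bar c\,Q(\bar\rho)$ and $R=\bar c\,r(\bar\rho)$.

\section{Steady State Analysis}\label{sec:analysis}

\subsection{Embedded Random Walk}

Fix a size, a shape and a load $\rho\in(0,1)$. We abbreviate
\[
a=K\rho,\qquad \delta=K-a,\qquad k=K-1,\qquad y=\nu a,\qquad t=y-a\geq 0 .
\]
Let $N_\theta$ denote a Poisson variable with mean $\theta$. The number $A$ of arrivals between two blocks is Poisson with random mean $\Lambda=aB/\mu$. Hence
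\[
\E A=a,\qquad \E[A(A-1)]=ay,\qquad \Var\Lambda=at,\qquad \Var A=a(1+t).
\]
Let $Z_n=\sum_{i=1}^n(A_i-K)$, where the $A_i$ are independent copies of $A$. The stationary backlog $M$ just after a block has the law of $\sup_{n\geq0}Z_n$. Its mean $m$ is finite because $A$ has finite variance \citep[Section~X.2]{asmussen2003}. Averaging over an interval between blocks gives
\begin{equation}\label{eq-Q}
Q=m+\frac y2 .
\end{equation}

Take $M$ independent of $(\Lambda,A)$. The next block contains $S=\min\{M+A,K\}$ transactions and has $H=K-S$ unused slots. It leaves the backlog $M'=M+A-S$, which has the law of $M$. Thus $\E S=a$ and $\E H=\delta$. Define
\[
J=\E[S(S-1)],\qquad G=\E[SH].
\]
Since $M'S=KM'$, we have $M'^2-M^2=2MA+A^2-2KM'-S^2$. This difference is integrable. Its mean is zero, as one sees by truncating $M'^2$ and $M^2$ at a common level and using dominated convergence. We obtain the classical identities
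\begin{equation}\label{eq-moments}
2\delta m=ay-J=\Var A-\Var H,\qquad J+G=ka,\qquad \E H^2=K\delta-G .
\end{equation}
Together with \eqref{eq-Q}, they imply
\begin{equation}\label{eq-Qbounds}
2\delta Q=Ky-J,\qquad \frac y2\leq Q\leq\frac{y}{2(1-\rho)} .
\end{equation}
When $K=1$ we have $J=0$, and therefore
\begin{equation}\label{eq-K1}
Q=\frac{\nu\rho}{2(1-\rho)},\qquad r=\frac{\rho}{1-\rho}\,Q=\frac{2Q^2}{\nu}.
\end{equation}
For general $K$, we rely on the following representation of $r$.

\begin{lem}\label{lem-occ}
The function $Q$ is increasing and continuously differentiable on $(0,1)$, and
\[
r(\rho)=K\sum_{n=1}^\infty\PP(Z_n>0).
\]
\end{lem}

\begin{proof}
The identity of \cite{spitzer1956} states that $m=\sum_{n\ge1} n^{-1}\E Z_n^+$. For an integer $j\geq1$, let $g_j(\theta)=\E(N_\theta-j)^+$. Then $g_j(\theta)=O(\theta^2)$ near zero, and
\[
\theta g_j'(\theta)=\theta\,\PP(N_\theta\geq j)=\E[N_\theta;N_\theta>j]=g_j(\theta)+j\,\PP(N_\theta>j).
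\]
So for any $T>0$,
\[
\frac{g_j(\rho KT)}{\rho}=\int_0^\rho \frac{j\,\PP(N_{xKT}>j)}{x^2}\,\rd x .
\]
Take $j=nK$ and $T=(B_1+\dots+B_n)/\mu$, take expectations, divide by $n$ and sum. Writing $\tilde r(x)$ for $K\sum_n\PP(Z_n>0)$ at load $x$, we get
\[
\frac{Q(\rho)}{\rho}=\frac{\nu K}{2}+\int_0^\rho\frac{\tilde r(x)}{x^2}\,\rd x .
\]
Each term of $\tilde r$ is continuous and nondecreasing in $x$. The left side is finite for all $\rho<1$, so $\tilde r$ is finite on $(0,1)$. It is then continuous by dominated convergence. Differentiation gives $r=\tilde r$.
\end{proof}

\begin{lem}\label{lem-two}
For every $K\geq1$,
\begin{equation}\label{eq-daley}
r\leq \frac{K\Var A}{\delta^2}.
\end{equation}
For every $K\geq2$,
\begin{equation}\label{eq-refined}
2\delta r\leq 2aQ+J\left(1-\frac{2G}{k\delta}\right).
\end{equation}
\end{lem}

\begin{proof}
Let $\tau=\min\{n\geq1:Z_n\leq0\}$ and $\xi=-Z_\tau$. Let $V(x)=\sum_{i\geq0}\PP(\xi_1+\dots+\xi_i\leq x)$ be the renewal function of independent copies of $\xi$. We use two known results.

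The Wiener--Hopf factorization \citep[Sections~VIII.2--3]{asmussen2003} writes the occupation measure of $(Z_n)$ as the convolution of the strict ascending and weak descending ladder renewal measures. The former is $\E\tau$ times the law of $M$. Therefore
\begin{equation}\label{eq-WH}
\sum_{n\geq0}\PP(Z_n\geq j)=\E\tau\cdot\E V(M-j).
\end{equation}
The inequality of \cite{lorden1970} states that $V(x)\leq x/\E\xi+\E\xi^2/(\E\xi)^2$ for $x\geq0$.

The backlog regenerates at zero, and a cycle consists of $\tau$ blocks. All are full except possibly the last, which has $\xi$ unused slots. Hence $\delta=\E\xi/\E\tau$ and $\E H^2=\E\xi^2/\E\tau$. Put $h=\E H^2/\delta\geq1$. Lorden's inequality becomes $\delta\,\E\tau\cdot V(x)\leq x+h$ for $x\ge 0$, while $V(-1)=0$. Lemma~\ref{lem-occ} and \eqref{eq-WH}, with $j=0$ and $j=1$ respectively, give
\begin{equation}\label{eq-twoj}
\delta\left(1+\frac rK\right)\leq m+h,\qquad
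\frac{\delta r}{K}\leq m+(h-1)\,\PP(M\geq1).
\end{equation}
By \eqref{eq-moments}, $h-\delta=\Var H/\delta=\Var A/\delta-2m$. The first inequality in \eqref{eq-twoj} thus implies \eqref{eq-daley}.

Now let $K\geq2$. A positive backlog follows a full block, so $\PP(M\geq1)\leq\PP(S=K)\leq J/(Kk)$. Also $h-1=(k\delta-G)/\delta$. The second inequality in \eqref{eq-twoj} gives
\[
2\delta r\leq 2Km+2J\left(1-\frac{G}{k\delta}\right).
\]
Finally, $2Km=2am+ay-J=2aQ-J$, which proves \eqref{eq-refined}.
\end{proof}

\subsection{Growth of the Expected Queue Length}

We now show that the identity $r=2Q^2/\nu$ in \eqref{eq-K1} becomes a strict inequality for every larger block size. The bound \eqref{eq-refined} improves as $G$ grows, and $G$ measures how often blocks are partly filled. The key step is that Poisson arrivals force partly filled blocks unless the block time has a large variance.

\begin{prop}\label{prop-key}
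For every block size, every shape and every $\rho\in(0,1)$,
\[
\rho Q'(\rho)-Q(\rho)\leq\frac{2}{\nu}\,Q(\rho)^2 .
\]
Equality holds if and only if $K=1$.
\end{prop}

\begin{proof}
By \eqref{eq-K1}, we may assume $K\geq2$. Using \eqref{eq-moments} and \eqref{eq-Qbounds}, define
\[
L=\frac{2\delta Q}{y}=1+\frac{kt+G}{t+a}.
\]
Since $\nu=y/a$,
\[
2\delta\cdot\frac{2Q^2}{\nu}=2aQL=2aQ+\frac{aL}{\delta}(kt+G).
\]
In view of \eqref{eq-refined}, it suffices to prove $J(k\delta-2G)/(ka)<L(kt+G)$. Substitute $J=ka-G$ and note that $2+\delta/a=1+1/\rho$. The goal becomes
\begin{equation}\label{eq-goal}
\left[k\delta-\Big(1+\frac1\rho\Big)G\right]+\frac{2G^2}{ka}<Lkt+LG .
\end{equation}

We first compare the last terms on the two sides. Both $S=1$ and $S\geq2$ have positive probability, so $0<G<ka$. It follows that
\[
L\geq1+\frac Ga\geq 1+\frac{G}{ka}>\frac{2G}{ka}.
\]
Thus $2G^2/(ka)<LG$. It remains to show that the bracket in \eqref{eq-goal} is at most $Lkt$.

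Let $\psi(\theta)=\E(k-M-N_\theta)^+$, with $N_\theta$ independent of $M$. Its derivative is $-\PP(M+N_\theta<k)$, so $\psi$ is convex. Put
\begin{equation}\label{eq-beta}
\beta=\psi(0)-\psi(a)=\E\min\{N_a,(k-M)^+\}\leq\min\{a,\;k(1-e^{-a})\}.
\end{equation}
We have $S\geq A$ whenever $H>0$. The Poisson identity $\E[N_\theta\phi(N_\theta)]=\theta\,\E\phi(N_\theta+1)$ of \cite{chen1975} then gives
\[
G\geq\E[A(K-M-A)^+]=\E[\Lambda\psi(\Lambda)]
=a\,\E\psi(\Lambda)+\E\big[(\Lambda-a)(\psi(\Lambda)-\psi(a))\big].
\]
By convexity, every chord of $\psi$ with an endpoint at $a$ has slope at least $-\beta/a$. So the last expectation is at least $-(\beta/a)\Var\Lambda=-\beta t$. Next, $H(S+1)=H(K+1-H)\geq K$ whenever $H\geq1$. Hence $\PP(H\geq1)\leq(G+\delta)/K$ and
\[
\E\psi(\Lambda)=\E(H-1)^+=\delta-\PP(H\geq1)\geq\frac{k\delta-G}{K}.
\]
Combining these estimates, we obtain
\begin{equation}\label{eq-stein}
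(1+\rho)G+\beta t\geq\rho k\delta .
\end{equation}
The bracket in \eqref{eq-goal} is therefore at most $\beta t/\rho$, and it suffices to show $\beta\leq k\rho L$.

By \eqref{eq-beta}, $\beta\leq K\rho\leq2k\rho$. Inserting this in \eqref{eq-stein} and using $\rho\delta=(1-\rho)a$, we get
\[
(1+\rho)(kt+G)\geq(1+\rho)kt+k(1-\rho)a-2k\rho t=k(1-\rho)(t+a).
\]
Thus $L\geq1+k\omega$, where $\omega=(1-\rho)/(1+\rho)$. Since $0<\omega\leq e^{-2\rho}$ and $1-(K-2)\rho\leq e^{-(K-2)\rho}$,
\[
\rho L\geq\rho+k\rho\,\omega=1-\omega\big(1-(K-2)\rho\big)\geq1-e^{-K\rho}\geq\frac\beta k .
\]
The last step is \eqref{eq-beta} again. This proves \eqref{eq-goal}.
\end{proof}

\section{Revenue and Delay under Strategic Bidding}\label{sec:bidding}

\subsection{Efficient Frontier}

For $p\in(0,1)$, define the increasing functions
\[
\cD(p)=\frac12\int_0^\infty\frac{p\bar F(c)}{1-p\bar F(c)}\,\rd c,\qquad
\cR(p)=\frac12\int_0^\infty\left(\frac{p\bar F(c)}{1-p\bar F(c)}\right)^{2}\rd c .
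\]
By \eqref{eq-DR} and \eqref{eq-K1}, a design with $K=1$ and load $p$ has $D=\nu\cD(p)$ and $R=\nu\cR(p)$. For a given shape, such designs can raise every positive revenue exactly when $\int_0^\infty(\bar F/F)^2\,\rd c=\infty$. This condition holds if $F(c)=O(c)$ near zero, which covers bounded densities and identical users.

\begin{prop}\label{prop-frontier}
Consider any design and any $\nu_0\in[1,\nu]$. If its revenue is $R=\nu_0\cR(p)$ for some $p\in(0,1)$, then
\[
D\geq\nu_0\cD(p),
\]
with equality if and only if $K=1$ and $\nu=\nu_0$.
\end{prop}

\begin{proof}
If $K=1$ and $\nu=\nu_0$, then $\bar\rho=p$ and equality holds. Otherwise, Proposition~\ref{prop-key} gives $r<2Q^2/\nu_0$ on $(0,1)$. The function
\[
\chi(\rho)=\rho\left(1+\frac{\nu_0}{2Q(\rho)}\right)
\]
then has derivative $1-\nu_0r/(2Q^2)>0$. Let $Q_0(\rho)=\nu_0\rho/(2(1-\rho))$. For $u\in(0,1]$,
\[
\frac{\nu_0}{2Q(\bar\rho u)}-\frac{\nu_0}{2Q_0(pu)}=\frac1u\left(\frac{\chi(\bar\rho u)}{\bar\rho}-\frac1p\right).
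\]
So $\Delta(u)=Q_0(pu)-Q(\bar\rho u)$ has the sign of an increasing function. There is therefore a $u_0\in[0,1]$ with $\Delta\leq0$ to its left and $\Delta\geq0$ to its right.

The function $w(u)=Q_0(pu)+Q(\bar\rho u)$ is nonnegative and increasing. Hence $w(u_0)\Delta(u)\leq w(u)\Delta(u)$ for every $u$. Set $u=\bar F(c)$ and integrate:
\begin{align*}
w(u_0)\big(\nu_0\cD(p)-D\big)
&\leq\int_0^\infty\big[Q_0(p\bar F(c))^2-Q(\bar\rho\bar F(c))^2\big]\rd c\\
&=\frac{\nu_0}{2}R-\int_0^\infty Q(\bar\rho\bar F(c))^2\,\rd c\;<\;0 .
\end{align*}
The last inequality uses \eqref{eq-DR} and $r<2Q^2/\nu_0$. Since $w(u_0)\geq0$, we conclude that $D>\nu_0\cD(p)$.
\end{proof}

The choice $\nu_0=\nu$ shows that, for each shape, size one is the unique best size for any revenue that it can raise. The choice $\nu_0=1$ shows, under the same proviso, that size one with constant block times is the unique best design overall. For identical users and for exponential $F$, respectively, the proposition reads
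\[
D\geq\sqrt{\frac{\nu\bar cR}{2}}
\qquad\text{and}\qquad
R+D\leq\frac{\nu\bar c}{2}\left(e^{2D/(\nu\bar c)}-1\right).
\]

\subsection{Fixed Load}

The gamma experiments of \cite{seo2026} vary the shape while the load stays fixed. The next result bounds what any change of this kind can achieve. From here on we describe the block time by $X=\lambda B/K$. Then $\E X=\bar\rho$, and $\Lambda=KuX$ at load $\bar\rho u$.

\begin{prop}\label{prop-load}
For every $F$ and every design,
\begin{equation}\label{eq-three}
R\leq\frac{\bar\rho}{1-\bar\rho}\,\min\left\{2D,\;\;D+\frac{(K-1)\bar c}{2},\;\;\frac{2D-(\bar\rho K-1)\bar c}{1-\bar\rho}\right\}.
\end{equation}
Conversely, let users be identical, and fix $\bar\rho\in(0,1)$ and $d>\bar\rho/2$. There are designs with load $\bar\rho$ such that, as $K\to\infty$,
\begin{equation}\label{eq-attain}
\frac{D}{\bar cK}\to d,\qquad
\frac{R}{\bar cK}\to\frac{\bar\rho}{1-\bar\rho}\min\left\{d+\frac12,\;\frac{2d-\bar\rho}{1-\bar\rho}\right\}.
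\end{equation}
In particular, $R/(R+D)\leq2\bar\rho/(1+\bar\rho)$, and the case $d=1/2$ shows that this constant cannot be lowered at any load.
\end{prop}

\begin{proof}
By \eqref{eq-refined}, or by \eqref{eq-K1} if $K=1$, we have $\delta r\leq aQ+J/2$. By \eqref{eq-Q} and \eqref{eq-moments}, $J\leq ay\leq2aQ$ and $J\leq ka$. In \eqref{eq-daley} we use $\Var A\leq a(1+2Q-a)$. Altogether,
\[
r\leq\frac{\rho}{1-\rho}\min\Big\{2Q,\;Q+\frac k2\Big\},\qquad
r\leq\frac{\rho}{(1-\rho)^2}\big(1+(2Q-a)\big).
\]
Put $\rho=\bar\rho u$. Each prefactor is at most $u$ times its value at $\bar\rho$. Keep the factor $u$ on the constants $k/2$ and $1$, and drop it on the nonnegative terms $Q$ and $2Q-a$. Setting $u=\bar F(c)$ and integrating proves \eqref{eq-three}.

For the converse, let $Y\geq0$ be bounded with mean $\bar\rho$. Let $\zeta_n=\sum_{i\leq n}(Y_i-1)$ for independent copies $Y_i$, and let $m_Y=\E\sup_{n\geq0}\zeta_n$. For large $K$, put $\varepsilon=K^{-1/3}$ and take
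\[
X=\varepsilon+IY,
\]
where $I$ is an independent Bernoulli variable with mean $1-\varepsilon/\bar\rho$. This design has load $\bar\rho$. As $K\to\infty$, $A/K$ converges to $Y$ in law and has bounded fourth moments. Hence $\E Z_n^+/K\to\E\zeta_n^+$. Moreover, uniformly in $K$,
\[
\frac{\E Z_n^+}{nK}\leq\frac{\E(Z_n+n\delta)^4}{nK(n\delta)^3}=O(n^{-2}).
\]
Spitzer's identity and dominated convergence give $m/K\to m_Y$.

Fix $n$. With probability tending to one, the first $n$ copies of $I$ all equal one. If also $\zeta_n\geq0$, the number of arrivals is Poisson with mean at least $nK+nK^{2/3}$. It then exceeds $nK$ with probability tending to one. Thus \eqref{eq-Q}, Lemma~\ref{lem-occ} and Fatou's lemma give
\[
\frac{D}{\bar cK}\to d_Y:=m_Y+\frac{\E Y^2}{2\bar\rho},\qquad
\liminf_{K\to\infty}\frac{R}{\bar cK}\geq r_Y:=\sum_{n\geq1}\PP(\zeta_n\geq0).
\]
By \eqref{eq-three}, it suffices to find $Y$ for which $d_Y=d$ and $r_Y$ is the second limit in \eqref{eq-attain}.

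Suppose $\bar\rho/2<d\leq1/2$. Let $Y$ equal $1$ with probability $p$ and $x_0\in[0,\bar\rho)$ otherwise, where $(1-p)(1-x_0)=1-\bar\rho$. Its variance is $(1-\bar\rho)(\bar\rho-x_0)$, and we choose $x_0$ to make this $\bar\rho(2d-\bar\rho)$. Then $m_Y=0$ and $d_Y=d$. Also
\[
r_Y=\sum_{n\geq1}p^n=\frac{\Var Y}{(1-\bar\rho)^2}=\frac{\bar\rho(2d-\bar\rho)}{(1-\bar\rho)^2}.
\]

Suppose $d>1/2$. For a large integer $j$, there is a $Y$ on $\{0,1,j\}$ with mean $\bar\rho$ and $\E[Y(Y-1)]=\bar\rho(1-\bar\rho)(2d-1)$. The derivations of \eqref{eq-moments} and \eqref{eq-WH} apply with $(A,K)$ replaced by $(Y,1)$. The first gives $m_Y=\E[Y(Y-1)]/(2(1-\bar\rho))=\bar\rho(d-1/2)$, so $d_Y=d$. In the second, $\xi\in\{0,1\}$, so $V(x)=(x+1)/\E\xi$ for integers $x\geq0$. Therefore
\[
r_Y=\frac{m_Y+1}{1-\bar\rho}-1=\frac{\bar\rho}{1-\bar\rho}\Big(d+\frac12\Big).\qedhere
\]
\end{proof}

\subsection{Fixed Block Size}

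A protocol may be unable to change its block size. Let $D_K^*(R)$ be the infimum of the delay cost over designs with size $K$ and revenue at least $R$. The last bound in \eqref{eq-three} rearranges to $2D+\bar c\geq\bar\rho(\bar cK+R)+R/\bar\rho-2R$. Minimizing over $\bar\rho$, we obtain for all $K$, $R$ and $F$
\begin{equation}\label{eq-finite}
D_K^*(R)\geq\sqrt{\bar cKR+R^2}-R-\frac{\bar c}{2}.
\end{equation}

For $1/K\ll R\ll K$ we can find the exact leading constant. It depends on $F$ through
\[
\Theta(\ell)=\int_0^\infty\sum_{n\geq1}n\,\mathbf 1\{\ell\bar F(c)>n\}\,\rd c,\qquad
\kappa=\sup_{\ell>1}\frac{\Theta(\ell)}{\ell^2}.
\]
Roughly, an isolated gap in which $\ell$ blocks' worth of transactions arrive earns fees proportional to $\Theta(\ell)$ and causes delay proportional to $\ell^2$. Note that $\Theta=0$ on $[0,1]$. Since $\sum_{1\leq n<x}n\leq x^2$, we have $0<\kappa\leq\bar c$. Identical users have $\kappa=\bar c$, approached as $\ell\downarrow1$.

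\begin{prop}\label{prop-size}
Fix $F$, and let the targets $R_K$ satisfy $KR_K\to\infty$ and $R_K/K\to0$. Then
\[
D_K^*(R_K)\sim\bar c\,\sqrt{\frac{KR_K}{\kappa}}\qquad\text{as }K\to\infty .
\]
Block times that take two values achieve this asymptotically. If instead the shape is held fixed, every sequence of designs with revenue at least $R_K$ has $D/\sqrt{KR_K}\to\infty$.
\end{prop}

\begin{proof}
At load $\bar\rho u$ we have $y=uK\,\E X^2/\bar\rho$. Integrating \eqref{eq-Qbounds} therefore gives
\begin{equation}\label{eq-Dbounds}
\frac{\bar cK\,\E X^2}{2\bar\rho}\leq D\leq\frac{\bar cK\,\E X^2}{2\bar\rho(1-\bar\rho)} .
\end{equation}

We begin with the construction. Fix $\gamma>1$ and $\ell>1$ with $\Theta(\ell)>0$. Put $p=\gamma R_K/(K\Theta(\ell))$, which tends to zero, and let
\[
X=\begin{cases}\ell&\text{with probability }p,\\ \ell\sqrt p&\text{with probability }1-p.\end{cases}
\]
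Then $\bar\rho\sim\ell\sqrt p$ and $\E X^2\sim2\ell^2p$. By \eqref{eq-Dbounds},
\[
D\sim\bar cK\ell\sqrt p=\bar c\,\sqrt{\gamma KR_K\,\ell^2/\Theta(\ell)} .
\]
Consider the event that exactly one of the first $n$ intervals is long. At load $\bar\rho u$ it gives
\[
\PP(Z_n>0)\geq np(1-p)^{n-1}\,\PP(N_{Ku\ell}>nK).
\]
The last factor tends to one if $u\ell>n$. By \eqref{eq-DR}, Lemma~\ref{lem-occ} and Fatou's lemma, $\liminf R/(Kp)\geq\Theta(\ell)$. Thus $R\geq R_K$ for large $K$. Letting $\gamma\downarrow1$ and $\Theta(\ell)/\ell^2\to\kappa$ proves the upper bound.

For the lower bound, it suffices to consider designs with $R\geq R_K$ and $D=O(\sqrt{KR_K})$, along any subsequence. Put $v=\Var X$. By \eqref{eq-Dbounds},
\begin{equation}\label{eq-amgm}
D\geq\frac{\bar cK}{2}\left(\bar\rho+\frac{v}{\bar\rho}\right)\geq\bar cK\sqrt v .
\end{equation}
So $\bar\rho^2$ and $v$ are both $O(R_K/K)$. Fix $\eta\in(0,1/5)$, and take $K$ so large that $\bar\rho\leq\eta$ and $\E X^2\leq1$.

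We work at load $\bar\rho u$ and use the stopping argument of \cite{hj1974}. Let $\tilde Z_i=\sum_{j\leq i}(A_j-a)$, and let $T$ be the first $i$ with $\tilde Z_i>\eta nK$. Suppose that $Z_n>0$ and that $A_j\leq(1-3\eta)nK$ for all $j\leq n$. Then $\tilde Z_n>(1-\eta)nK$, so $T\leq n$. Also $\tilde Z_T\leq(1-2\eta)nK$, so $\tilde Z_n-\tilde Z_T>\eta nK$. Apply Kolmogorov's inequality before and after $T$, using the strong Markov property. This yields
\[
\PP(Z_n>0)\leq n\,\PP\big(A>(1-3\eta)nK\big)+\left(\frac{n\Var A}{(\eta nK)^2}\right)^{2}.
\]
Here $\Var A\leq u(K^2v+K)$. In addition, $\E(A-\Lambda)^4=\E[3\Lambda^2+\Lambda]\leq4uK^2$, and so
\[
\PP\big(A>(1-3\eta)nK\big)\leq\PP\big(uX>(1-4\eta)n\big)+\frac{4u}{\eta^4n^4K^2}.
\]
Sum over $n$, multiply by $K$, set $u=\bar F(c)$ and integrate. For a constant $C_\eta$ that depends only on $\eta$,
\begin{equation}\label{eq-bigjump}
R_K\leq K\,\E\,\Theta\!\left(\frac{X}{1-4\eta}\right)+C_\eta\,\bar c\left(Kv^2+\frac1K\right).
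\end{equation}
The last term is $o(R_K)$ by the two assumptions on $R_K$. Since $\bar\rho\leq\eta$,
\begin{equation}\label{eq-theta}
\Theta\!\left(\frac{X}{1-4\eta}\right)\leq\frac{\kappa X^2\,\mathbf 1\{X>1-4\eta\}}{(1-4\eta)^2}\leq\frac{\kappa(X-\bar\rho)^2}{(1-5\eta)^2}.
\end{equation}
Combining \eqref{eq-amgm}, \eqref{eq-bigjump} and \eqref{eq-theta}, we find
\[
(1-o(1))R_K\leq\frac{\kappa Kv}{(1-5\eta)^2}\leq\frac{\kappa D^2}{(1-5\eta)^2\,\bar c^2K}.
\]
Letting $\eta\downarrow0$ proves the lower bound.

Finally, suppose that the shape is fixed and that $D=O(\sqrt{KR_K})$ along a subsequence. Then $X/\bar\rho$ has a fixed law with finite variance, and $\bar\rho\to0$. Hence $\E[X^2;X>1-4\eta]=o(\bar\rho^2)=o(R_K/K)$. Now \eqref{eq-bigjump} and the first inequality in \eqref{eq-theta} give $R_K=o(R_K)$, a contradiction.
\end{proof}

The best shape thus depends on the block size. With $K=1$ and a target that constant block times can raise, they are optimal. With large $K$ and a fixed target, constant, exponential and all other fixed shapes are worse than the optimum by an unbounded factor.

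\section{Numerical Analysis}\label{sec:numerical}

\subsection{Delay Cost of a Revenue Target}

The gain in Proposition~\ref{prop-size} is already visible at the Bitcoin block size $K=2922$ estimated by \cite{seo2026}. For illustration, take identical users with $\bar c=1$ and the target $R=1$. This target is not calibrated to data. Table~\ref{tab-designs} compares several designs.

\begin{table}[ht]
\centering
\begin{tabular}{rlr}
\hline
$K$ & Block time & Delay cost $D$\\
\hline
2922 & constant & $>1344$\\
2922 & exponential & $\approx366$\\
2922 & two values & $<58.2$\\
2922 & any distribution & $>52.5$\\
1 & exponential & $1$\\
1 & constant & $1/\sqrt2$\\
\hline
\end{tabular}
\caption{Delay cost of raising revenue at least $1$ from identical users with $\bar c=1$.}
\label{tab-designs}
\end{table}

For constant block times, Lemma~\ref{lem-occ} and the Chernoff bound give $r(0.92)<0.2$, so $D>0.92K/2$. For exponential block times the queue length is geometric, and its mean solves $K\rho=Q\{1-(1+1/Q)^{-K}\}$. The table reports the numerical solution of $r=1$.

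In the third row, $X=1.05$ with probability $1/2800$ and $X=0.02$ otherwise. The Chernoff bound gives $\PP(N_{1.05K}>K)>0.969$. The first term in Lemma~\ref{lem-occ} then exceeds one, and \eqref{eq-Dbounds} bounds $D$. The fourth row is \eqref{eq-finite}, and the last two follow from \eqref{eq-K1}. The two-valued design has about one sixth of the delay cost of the exponential design, and is within $11\%$ of the best possible at this block size.

\subsection{Cross Chain Bounds}

\cite{seo2026} estimate loads of $0.97462$ for Bitcoin, $0.2291$ for Litecoin and $0.1076$ for Dogecoin. At these loads, Proposition~\ref{prop-load} limits fees to $98.8\%$, $37.3\%$ and $19.5\%$ of users' total cost. At the Dogecoin load, each dollar of priority fees comes with more than four dollars of delay cost, whatever the block size, shape or cost distribution. An independent estimate of delay costs that violated these limits would point to something outside the model, such as a minimum fee.

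\section{Conclusion}\label{sec:conclusion}

We have determined how far the block time distribution can reduce the delay cost of fee revenue in the M/G\textsuperscript{$K$}/1 priority queue. Blocks of size one are optimal for every shape and every revenue that they can raise. At a fixed load, the share of fees in users' total cost has the sharp bound $2\bar\rho/(1+\bar\rho)$. For large blocks and $1/K\ll R\ll K$, rare long gaps bring the delay cost down to order $\sqrt{KR}$, and we have identified the best constant.

These results have limits. The model has no propagation delay, which restricts the block rate in practice, and it has no minimum fees or user exit. The independence assumption excludes miners who respond to the backlog and protocols that alternate between regimes. The optimal designs minimize aggregate delay cost and need not benefit every user. Finally, for a given heterogeneous $F$, we have not found the exact frontier at a fixed load, or at a fixed large block size when revenue is of order $K$.

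\end{document}
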